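# SOFT-THRESHOLDING IN GENERALIZED GRAPH LAPLACIAN LEARNING IS GOVERNED BY CYCLE LENGTHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a generalized graph Laplacian (GGL) is learned with the log-determinant loss, every pair whose covariance is at most the penalty can be discarded in advance. In this paper, we ask which other losses allow this soft-thresholding step. We answer the question for all finite convex spectral losses, smooth or not, and all connectivity graphs. The answer depends on the graph only through its set of cycle lengths. For a loss $\operatorname{tr}f(X)$, thresholding is exact if and only if $(-1)^kf^{(k)}\ge0$ for every cycle length $k$. Moreover, we determine the spectral Bregman kernels for which the proximal point algorithm (PPA) keeps discarded pairs at zero. They are the functions of $\operatorname{tr}X,\dots,\operatorname{tr}X^{k-1}$, where $k$ is the length of a shortest cycle.

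***Index Terms*—** Graph learning, generalized graph Laplacian, soft-thresholding, spectral functions, proximal point algorithm

## 1. INTRODUCTION

Weighted graphs are a standard model for the dependence among many variables in signal processing and statistics. Learning such a graph involves one unknown for each admissible pair of variables, so it is valuable to know beforehand that most of these unknowns vanish.

In this paper, we study this issue for the *generalized graph Laplacian* (GGL) [5]. We identify graphs on $[n]=\{1,\dots,n\}$ with their edge sets. For a connectivity graph $A$, let

$$\mathcal Q(A)=\{X\succ0 : X_{ij}\le0\text{ for }ij\in A,\ \ X_{ij}=0\text{ for all other }i\ne j\}.$$

Given a symmetric data matrix $C$ and a penalty $\alpha\ge0$, we consider

$$\inf_{X\in\mathcal Q(A)}F(X),\qquad F(X)=\operatorname{tr}(CX)+\Phi(X)+\alpha\sum_{i\ne j}|X_{ij}|.\tag{O}$$

Throughout, a *loss* is a function $\Phi(X)=\varphi(\lambda(X))$ of the eigenvalues of $X$, where $\varphi:(0,\infty)^n\to\mathbb R$ is convex and symmetric.

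For $\Phi=-\log\det$, Deng and So [2] showed that (O) is equivalent to a soft-thresholded problem in which $X_{ij}=0$ whenever $C_{ij}\le\alpha$. They solved that problem by a proximal point algorithm (PPA). A proximal step already changes the loss, since it adds a quadratic term. Other losses arise from matrix Bregman divergences [3, 19] and from the wish to control the spectrum [10]. They also suit diffusion models [6]: if $C=e^{-X^*}$ with $X^*\in\mathcal Q(A)$, then $X^*$ solves (O) with $\Phi=\operatorname{tr}e^{-X}$ and $\alpha=0$. We therefore ask: *for which losses is soft-thresholding exact, and which proximal terms preserve the sparsity that it creates?*

Earlier entrywise results concern the log-determinant. The inclusion of the learned graph in the thresholded graph appears in [11, 15], and a further decomposition along bridges in [17]. For the graphical Lasso, thresholding identifies the connected components [13], and it identifies the edges under extra conditions [7]. Vu [16] extended the statement about components to a large family of invariant losses, but that reduction discards no pair inside a component.

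The closest result in matrix analysis is due to Micchelli and Willoughby [14], who used divided differences to study the scalar functions that preserve sign conditions on symmetric matrices. For a smooth loss $\operatorname{tr}f(X)$ on the complete graph, our criterion is essentially their condition combined with the optimality conditions of (O). To our knowledge, neither general graphs nor nonseparable losses have been classified.

We make two contributions. 1) We characterize the losses for which thresholding is exact on a given graph. There is one condition for each cycle length, and none of these conditions follows from the others. 2) We characterize the Bregman kernels with which the PPA respects thresholding. On a graph with a triangle, the only separable ones are the quadratic kernels, as used in [2].

## 2. SOFT-THRESHOLDING CRITERION

We say that *thresholding is exact for $\Phi$ on $A$* if, for all $(C,\alpha)$, the value of (O) is unchanged when $A$ is replaced by

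$$T_\alpha=\{ij\in A:C_{ij}>\alpha\}.$$

On $\mathcal Q(T_\alpha)$ we have $F(X)=\operatorname{tr}(C_\alpha X)+\Phi(X)$, where $C_\alpha$ has the diagonal of $C$ and off-diagonal entries $(C_{ij}-\alpha)_+$. Thus this replacement is the transformation of [2].

We will also treat one sparsity pattern at a time. Let $T\subseteq A$. The data $(C,\alpha)$ *fit* $T$ if $T_\alpha\subseteq T$. For a symmetric matrix $X$, let $X_T$ keep the diagonal and the entries in $T$ and be zero elsewhere. If $X\in\mathcal Q(A)$, then $X_T\in\mathcal Q(T)$, because $x^\top X_Tx\ge|x|^\top X|x|$ for every vector $x$. Define

$$L(A,T)=\{k: A\text{ has a cycle of length }k\text{ with exactly one edge outside }T\}.$$

**Definition 1.** Let $2\le k\le n$. A *$k$-move* replaces $\lambda\in(0,\infty)^n$ by a vector $\lambda'\in(0,\infty)^n$ that differs from it in at most $k$ coordinates and satisfies

$$\sum_l(\lambda'_l)^r=\sum_l\lambda_l^r\quad(1\le r<k),\qquad\prod_l\lambda'_l>\prod_l\lambda_l.$$

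A loss is *$k$-aligned* if no $k$-move increases $\varphi$.

In words, a $k$-aligned loss orders such pairs of spectra as $-\log\det$ does. The 2-moves are the transfers of majorization theory. Variations with several power sums held fixed are familiar from the study of higher-order convexity [1].

**Theorem 1.** *For any loss $\Phi$ and graphs $T\subseteq A$, the following are equivalent.*

*(i) For all data that fit $T$, the infima of $F$ over $\mathcal Q(A)$ and $\mathcal Q(T)$ are equal.*

*(ii) $\Phi(X_T)\le\Phi(X)$ for all $X\in\mathcal Q(A)$.*

*(iii) $\Phi$ is $k$-aligned for every $k\in L(A,T)$.*

*Consequently, thresholding is exact for $\Phi$ on $A$ if and only if $\Phi$ is $k$-aligned for every cycle length $k$ of $A$.*

Under these conditions, the proof gives $F(X_T)\le F(X)$ for data that fit $T$. Hence, when $\Phi$ is strictly convex, the two problems have the same solution whenever either has one.

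## 3. ANALYSIS OF THE CRITERION

We use the following facts from [12]. Every loss $\Phi$ is convex. If $Y=U\operatorname{diag}(\lambda)U^\top\succ0$ with $U$ orthogonal and the $\lambda_l$ distinct, then

$$\partial\Phi(Y)=\{U\operatorname{diag}(g)U^\top:g\in\partial\varphi(\lambda)\}.\tag1$$

For $S\subseteq[n]$ such that the entries $\lambda_l$, $l\in S$, are distinct, define $v_S(\lambda)\in\mathbb R^n$ by

$$v_S(\lambda)_l=\prod_{m\in S\setminus\{l\}}\frac1{\lambda_m-\lambda_l}\quad(l\in S),\qquad v_S(\lambda)_l=0\quad(l\notin S).$$

Our first lemma connects paths in the graph with these vectors. Paths are simple, and we also write $P$ for the vertex set of a path $P$.

**Lemma 1.** *Let $Y$ be as in (1), and let $G=U\operatorname{diag}(g)U^\top$ with $g\in\mathbb R^n$. For $i\ne j$,*

$$G_{ij}=\sum_{P}w(P)\sum_{|S|=|P|}\det(U_{P,S})^2\,\langle g,v_S(\lambda)\rangle,\tag2$$

*where $P$ ranges over the paths from $i$ to $j$, and $w(P)$ is the product of $-Y_{ab}$ over the edges $ab$ of $P$.*

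*Proof.* Expanding a cofactor over permutations gives the classical path formula (see [8])

$$(M^{-1})_{ij}=\sum_P\Big(\prod_{ab\in P}(-M_{ab})\Big)\frac{\det M_{P^c,P^c}}{\det M}$$

for invertible symmetric $M$. By Jacobi's identity, the last ratio equals $\det((M^{-1})_{P,P})$. Take $M=Y-z\mathbf I$. The Cauchy–Binet formula yields

$$\sum_l\frac{U_{il}U_{jl}}{\lambda_l-z}=\sum_Pw(P)\sum_{|S|=|P|}\det(U_{P,S})^2\prod_{l\in S}\frac1{\lambda_l-z}.$$

The last product equals $\sum_lv_S(\lambda)_l/(\lambda_l-z)$. Compare the coefficients of $1/(\lambda_l-z)$, multiply by $g_l$, and sum over $l$. ∎

Next, we show that the vectors $v_S$ are the infinitesimal moves.

**Lemma 2.** *(a) Let $\lambda\in(0,\infty)^n$ have distinct entries and let $|S|=k$. There is a smooth curve $\lambda(s)$ starting at $\lambda$ with velocity $v_S(\lambda)$ such that $\lambda\to\lambda(s)$ is a $k$-move for small $s>0$. If $\Phi$ is $k$-aligned, then $\langle g,v_S(\lambda)\rangle\le0$ for all $g\in\partial\varphi(\lambda)$.*

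*(b) Suppose that some $k$-move changes $\varphi$ by $\Delta\ne0$. Then there are $\mu\in(0,\infty)^n$ with distinct entries and a number $c$ with $c\Delta>0$ such that $\langle g,v_{[k]}(\mu)\rangle=c$ for all $g\in\partial\varphi(\mu)$.*

*Proof.* Put $p(x)=\prod_{l\in S}(\lambda_l-x)$. By Newton's identities, a $k$-move on the coordinates $S$ replaces the roots of $p$ by those of $p+t$, where $t>0$ and $p+t$ has only real roots. These roots are automatically positive, since $p>0$ on $(-\infty,0]$.

Let $\lambda(s)$ consist of the roots of $p+s$ and the unchanged coordinates. A simple root $x$ moves with velocity $-1/p'(x)$. Hence, as long as the roots are real and simple,

$$\tfrac{d}{ds}\lambda(s)=v_S(\lambda(s)).\tag3$$

Part (a) follows from (3) and $\varphi(\lambda(s))-\varphi(\lambda)\ge\langle g,\lambda(s)-\lambda\rangle$.

For (b), we may assume that the move acts on $S=[k]$. By continuity, we may also perturb the other coordinates so that they are distinct. We claim that $p+s$ has $k$ simple real roots for $0<s<t$.

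A nonconstant real-rooted polynomial $q$ satisfies $(q'/q)'<0$ away from its roots. Thus $qq''<0$ at every critical point that is not a root. Apply this to $p$ and $p+t$, which have the same real critical points and no common root. It follows that all $k-1$ critical points are simple, that $p\ge0$ at the local maxima, and that $p+t\le0$ at the local minima. So $p+s$ is positive at the maxima and negative at the minima, which proves the claim.

The function $s\mapsto\varphi(\lambda(s))$ is therefore continuous on $[0,t]$ and locally Lipschitz on $(0,t)$. On a set of positive measure, its derivative exists and has the sign of $\Delta$. A moving root equals a fixed coordinate $x$ only if $s=-p(x)$. Hence we can choose $s$ in this set so that $\mu=\lambda(s)$ has distinct entries. Let $c$ be the derivative there. For $g\in\partial\varphi(\mu)$, the subgradient inequality and (3) give $ch\ge h\langle g,v_{[k]}(\mu)\rangle+o(h)$ for both signs of $h$. This proves (b). ∎

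The last lemma isolates a single term of (2).

**Lemma 3.** *In the setting of Lemma 2(b), there is a GGL $Y$, whose edges form the path $1,2,\dots,k$, and a number $d$ with $d\Delta>0$ such that $G_{1k}=d$ for all $G\in\partial\Phi(Y)$.*

*Proof.* Let $D=\operatorname{diag}(\mu_1,\dots,\mu_k)$. The vectors $\mathbf1,D\mathbf1,\dots,D^{k-1}\mathbf1$ are independent. In the basis obtained from them by Gram–Schmidt, $D$ becomes a tridiagonal matrix $J$ with nonzero entries next to the diagonal. By changing signs of basis vectors, we make these entries negative.

Put $Y=J\oplus\operatorname{diag}(\mu_{k+1},\dots,\mu_n)$. There is one path $P$ of nonzero weight from $1$ to $k$, and $\det(U_{P,S})^2$ is $1$ for $S=[k]$ and $0$ otherwise. By (1) and (2), $G_{1k}=w(P)c$ with $w(P)>0$. ∎

Below, $B$ is the symmetric matrix with ones in positions $(1,k)$ and $(k,1)$ and zeros elsewhere.

*Proof of Theorem 1.* (iii)⇒(ii). Let $X\in\mathcal Q(A)$ and $Y=X_T$. Adding $\epsilon\operatorname{diag}(1,\dots,n)$ to $X$ makes the eigenvalues of $Y$ distinct for all but finitely many $\epsilon$, since the discriminant is a nonzero polynomial in $\epsilon$. By continuity, we may assume that they are distinct.

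Take $G\in\partial\Phi(Y)$ and $ij\in A\setminus T$. A path $P$ of nonzero weight from $i$ to $j$ lies in $T$, so $w(P)>0$ and $|P|\in L(A,T)$. By Lemma 2(a), every term of (2) is nonpositive. Thus $G_{ij}\le0$, and

$$\Phi(X)\ge\Phi(Y)+2\sum_{ij\in A\setminus T}G_{ij}X_{ij}\ge\Phi(Y).$$

(ii)⇒(i). If the data fit $T$, then for $X\in\mathcal Q(A)$,

$$F(X)-F(X_T)=\Phi(X)-\Phi(X_T)+2\sum_{ij\in A\setminus T}(C_{ij}-\alpha)X_{ij}\ge0.$$

(i)⇒(iii). Suppose that $\Phi$ is not $k$-aligned for some $k\in L(A,T)$. Relabel the vertices so that $1,\dots,k$ is a path in $T$ and $1k\in A\setminus T$. Lemma 3 gives $Y\in\mathcal Q(T)$ and $d>0$. Fix $G\in\partial\Phi(Y)$, and take $C=-G_T$ and $\alpha=0$. These data fit $T$.

On $\mathcal Q(T)$ we have $F(X)=\Phi(X)-\langle G,X\rangle$, which is minimized at $Y$. However, $Y-\epsilon B\in\mathcal Q(A)$ for small $\epsilon>0$, and the directional derivative is

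$$F'(Y;-B)=\max_{G'\in\partial\Phi(Y)}\langle G',-B\rangle=-2d<0.$$

Hence (i) fails.

Finally, exactness on $A$ is equivalent to (i) holding for every $T\subseteq A$. The union of the sets $L(A,T)$ is the set of all cycle lengths of $A$. ∎

**Remark 1.** If $\varphi$ is strictly decreasing in each variable, the last statement of Theorem 1 remains true when only positive definite data $C$ are allowed. Indeed, then $-G\succ0$, and we may use $T=A\setminus\{1k\}$ and $C=-G+\eta B$ with small $\eta\in(0,d)$. This gives $F'(Y;-B)=-2\eta$.

The sign constraints are essential, whatever the loss.

**Proposition 1.** *Suppose that $A$ has a cycle and that the constraints $X_{ij}\le0$ are removed from (O). For every loss and every $\alpha\ge0$, there are data $C$ and an edge $ij\in A$ with $C_{ij}=0$ such that imposing $X_{ij}=0$ increases the infimum.*

*Proof.* Let $1,\dots,k$ be a cycle, and let $W$ be the $n\times n$ adjacency matrix of the path $1,\dots,k$. The largest eigenvalues of $W-B$ and $W$ are $2\cos\frac\pi k$ and $2\cos\frac\pi{k+1}$, respectively. Choose $a$ strictly between them. Then $X=a\mathbf I-W+B$ is feasible.

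Let $u$ be a unit top eigenvector of $W$, and let $C$ be $s(uu^\top+\epsilon\mathbf I)$ with the entries $(1,k)$ and $(k,1)$ set to zero. For a small fixed $\epsilon>0$,

$$\langle C,X\rangle=s\big(a-2\cos\tfrac\pi{k+1}+\epsilon na\big)\to-\infty\quad(s\to\infty).$$

In contrast, $\langle C,Y\rangle\ge s\epsilon\operatorname{tr}Y$ for every $Y\succ0$ with $Y_{1k}=0$. Convexity gives $\Phi(Y)\ge c_0-c_1\operatorname{tr}Y$ for some constants $c_0,c_1$. So the constrained infimum is at least $c_0$ for large $s$. ∎

## 4. PROXIMAL POINT ALGORITHM

Let the *kernel* $\Psi(X)=\psi(\lambda(X))$ be a differentiable loss. One step of the Bregman PPA [4] from $Z$, with step size $\gamma>0$, minimizes

$$F(X)+\tfrac1\gamma D_\Psi(X,Z),\qquad D_\Psi(X,Z)=\Psi(X)-\Psi(Z)-\langle\nabla\Psi(Z),X-Z\rangle.\tag4$$

The choice $\Psi=\frac12\|X\|_F^2$ gives the usual PPA. One might expect every kernel that satisfies Theorem 1 to preserve sparsity. However, the linear term in (4) changes the data, and this forces a much stronger condition.

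We first need a lemma on the level sets of power sums. The geometry of these sets is studied in [9]. We give a direct proof of the statement that we use.

**Lemma 4.** *If a continuous symmetric function $\psi$ on $(0,\infty)^n$ is unchanged by all $k$-moves, then it depends only on the power sums of orders $1,\dots,k-1$.*

*Proof.* Call a vector *terminal* if it admits no $k$-move. Given $\lambda^0$, consider the positive vectors that have the same $k-1$ power sums, the same value of $\psi$, and product at least $\prod_l\lambda_l^0$. This set is compact, and a vector of largest product in it is terminal. It therefore suffices to show that two terminal vectors $\lambda,\mu$ with equal power sums coincide after sorting in nondecreasing order.

Let $r=\lfloor k/2\rfloor$. Put $m=n$ if $k$ is even and $m=n-1$ if $k$ is odd. An *ascent* of $\lambda$ is a pair $\{a,a+1\}\subseteq[m]$ with $\lambda_a<\lambda_{a+1}$.

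A terminal vector has at most $r-1$ disjoint ascents. Otherwise, let $S$ be the union of $r$ disjoint ascents, together with $n$ if $k$ is odd. The polynomial $p(x)=\prod_{l\in S}(\lambda_l-x)$ is negative on each of the $r$ corresponding open intervals. For small $t>0$, the polynomial $p+t$ has two roots in each of them. All its roots are then real, which gives a $k$-move.

Suppose that $\lambda\ne\mu$, and consider the signs of the nonzero terms of $d_a=\lambda_a-\mu_a$. A change from $d_a<0$ to $d_b>0$, with $a<b\le m$, implies $\lambda_a<\lambda_b$. It thus yields an ascent of $\lambda$ inside $[a,b]$, and different changes of this type yield disjoint ascents. Changes in the other direction yield disjoint ascents of $\mu$. The total number of sign changes is therefore at most

$$2(r-1)+(n-m)=k-2.$$

If $a<b$ and $d_ad_b<0$, the open interval between $\lambda_a$ and $\mu_a$ lies to the left of the one between $\lambda_b$ and $\mu_b$. By placing one root between consecutive runs of equal signs, we obtain a polynomial $q$ of degree at most $k-2$ that has the sign of $d_a$ on each such interval. Then $\sum_a\int_{\mu_a}^{\lambda_a}q(x)\,dx>0$. Equality of the power sums makes this sum zero, a contradiction. ∎

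**Theorem 2.** *Let $\Phi$ and $T\subseteq A$ satisfy the conditions of Theorem 1. Suppose that $L(A,T)\neq\emptyset$, and let $k=\min L(A,T)$. The following are equivalent.*

*(i) For all data that fit $T$, all $Z\in\mathcal Q(T)$ and all $\gamma>0$, the infima of (4) over $\mathcal Q(A)$ and $\mathcal Q(T)$ are equal.*

*(ii) $\Psi(X)$ is a function of $\operatorname{tr}X,\dots,\operatorname{tr}X^{k-1}$.*

*If $L(A,T)=\emptyset$, then (i) holds for every kernel.*

*Proof.* (ii)⇒(i). The function $\psi$ is unchanged by $m$-moves for every $m\ge k$. Hence Theorem 1 gives $\Psi(X_T)\le\Psi(X)$ on $\mathcal Q(A)$. Differentiating along the curves of Lemma 2(a) gives $\langle\nabla\psi,v_S\rangle=0$ for $|S|\ge k$. By (2),

$$\nabla\Psi(Z)_{ij}=0\qquad(ij\in A\setminus T)$$

whenever $Z\in\mathcal Q(T)$ has distinct eigenvalues. The gradient of a differentiable convex function is continuous, so this holds for all $Z\in\mathcal Q(T)$. Therefore replacing $X$ by $X_T$ increases neither term of (4). The same argument applies to every kernel when $L(A,T)=\emptyset$.

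(i)⇒(ii). If (ii) fails, Lemma 4 shows that some $k$-move changes $\psi$. Label the vertices as in the proof of Theorem 1. Lemma 3 gives a matrix in $\mathcal Q(T)$ at which $(\nabla\Psi)_{1k}\ne0$. At a diagonal matrix with distinct positive entries, this entry is zero. Name these two matrices $Y$ and $Z$ in the order for which $H=\nabla\Psi(Y)-\nabla\Psi(Z)$ has $H_{1k}>0$.

Fix $G\in\partial\Phi(Y)$, and take $C=-(G+H/\gamma)_T$ and $\alpha=0$. These data fit $T$, and $Y$ minimizes (4) over $\mathcal Q(T)$. The derivative of (4) at $Y$ in the feasible direction $-B$ is

$$\Phi'(Y;-B)-2H_{1k}/\gamma.$$

It is negative for small $\gamma$, so (i) fails. ∎

If thresholding is exact for $\Phi$ on $A$ and we require (i) for every $T\subseteq A$, the relevant $k$ is the length of a shortest cycle of $A$. When $A$ has a triangle, the kernel must therefore be a function of $\operatorname{tr}X$ and $\|X\|_F$. The kernel $-\log\det X$ fails on every graph with a cycle, even though it satisfies Theorem 1 on every graph.

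For a strictly convex kernel satisfying (ii), the exact PPA produces *identical iterates* on the original and the thresholded problems from any common start in $\mathcal Q(T_\alpha)$, as long as the steps are attained. This also holds for the method of [2], whose proximal term includes slack variables. At feasible points these add a nonnegative multiple of $\sum_{ij\in A}(X_{ij}-Z_{ij})^2$, which cannot increase when $X$ is replaced by $X_T$. Thus, with exact steps and such a start, thresholding can speed up that method only by making its subproblems cheaper.

## 5. EXAMPLES

We first make the criterion explicit for separable losses. Derivatives of nonsmooth functions are understood as distributions.

**Corollary 1.** *Let $\Phi(X)=\operatorname{tr}f(X)$ with $f$ convex on $(0,\infty)$.*

*(a) Thresholding is exact on $A$ if and only if $(-1)^kf^{(k)}\ge0$ for every cycle length $k$ of $A$.*

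*(b) It is exact on all graphs of all sizes if and only if $f''$ is completely monotone.*

*(c) If $f(x)=o(x^3)$ as $x\to\infty$, it suffices to check the length of a longest cycle in (a).*

*Proof.* For smooth $f$ and $|S|=k$, the mean value theorem for divided differences gives

$$\langle\nabla\varphi(\lambda),v_S(\lambda)\rangle=\frac{(-1)^{k-1}f^{(k)}(\xi)}{(k-1)!}\tag5$$

for some $\xi$ in the convex hull of $\{\lambda_l:l\in S\}$. These entries can be clustered near any positive number. By Lemma 2, $\Phi$ is thus $k$-aligned exactly when $(-1)^kf^{(k)}\ge0$.

For general $f$, put $f_\epsilon(x)=\int f(sx)\rho_\epsilon(s)\,ds$, where $\rho_\epsilon$ is a smooth density supported in $[1-\epsilon,1+\epsilon]$. Both conditions are preserved by dilations, averages and locally uniform limits. So each holds for $f$ if and only if it holds for all the smooth functions $f_\epsilon$. This proves (a), and (b) follows at once.

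Part (c) is a standard argument for multiply monotone functions [18]. We may assume that $f$ is smooth. If $k\ge4$ and $(-1)^kf^{(k)}\ge0$, then $(-1)^{k-1}f^{(k-1)}$ is nonincreasing. If it were negative somewhere, $|f(x)|$ would grow at least as fast as a multiple of $x^{k-1}$. Hence the condition at $k$ implies the one at $k-1$. ∎

The same argument with equality in (5) shows that a kernel $\operatorname{tr}h(X)$ satisfies Theorem 2(ii) exactly when $h$ is a polynomial of degree less than $k$.

**Table 1**: Connectivity graphs on which soft-thresholding is exact.

| Loss $\Phi(X)$ | Exact on $A$ if and only if |
|---|---|
| $\operatorname{tr}e^{-X}$, $\operatorname{tr}(X\log X)$, $\operatorname{tr}X^{-\beta}$ ($\beta>0$), $\operatorname{tr}X^p$ ($1\le p\le2$) | always |
| $\operatorname{tr}X^p$, $2<p<3$ | $A$ is a forest |
| $\operatorname{tr}X^p$, $3\le p\le4$ | $A$ has no triangle |
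| $\operatorname{tr}X^p$, $p\ge3$ an integer | $A$ has no odd cycle of length at most $p$ |
| $\sum_l(1-\lambda_l)_+^p$, $p\ge1$ | $A$ has no cycle longer than $p+1$ |
| $-\log\det X-c\lambda_{\min}(X)$, $c>0$ | always |
| $-\log\det X+c\lambda_{\max}(X)$, $c>0$ | $A$ is bipartite |

The first five rows of Table 1 follow from Corollary 1 by differentiation. For the last two, recall that a $k$-move adds a positive constant to $\prod_{l\in S}(\lambda_l-x)$. This raises the smallest root, and it lowers the largest root when $k$ is even. For odd $k$, let $S$ index the $k$ largest eigenvalues. For the last loss,

$$\langle\nabla\varphi,v_S\rangle=-\prod_{l\in S}\lambda_l^{-1}+c\prod_{l\in S,\ \lambda_l\ne\lambda_{\max}}(\lambda_{\max}-\lambda_l)^{-1},$$

which is positive when these eigenvalues are clustered near $1$. Thus a spectral norm penalty is compatible with thresholding on a four-neighbor pixel grid, but not on an eight-neighbor grid.

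Finally, no reduction like Corollary 1(c) is possible for general losses.

**Proposition 2.** *For every $K\subseteq\{3,\dots,n\}$, there is a loss that, among $3\le k\le n$, is $k$-aligned exactly for $k\in K$. Hence two graphs on $[n]$ admit exact thresholding for the same losses if and only if they have the same set of cycle lengths.*

*Proof.* Choose a smooth $f$ with $f''$ positive and bounded such that, for $3\le k\le n$, the number $(-1)^kf^{(k)}(1)$ is positive if $k\in K$ and negative otherwise. These signs persist on $[1-\rho,1+\rho]$ for some $\rho\in(0,1)$. Put

$$\varphi(\lambda)=\max\Big\{\sum_lf(\lambda_l),\ M\big(\|\lambda-\mathbf1\|^2-\rho^2/2\big)\Big\}.$$

For large $M$, the first term is the larger one near $\mathbf1$, and the second is the larger one when $\|\lambda-\mathbf1\|\ge\rho$. For $k\ge3$, the norm $\|\lambda-\mathbf1\|$ is constant along the curve of a $k$-move in the proof of Lemma 2. Inside the ball of radius $\rho$, equations (3) and (5) show that the first term decreases along this curve if $k\in K$ and strictly increases otherwise. This proves the first claim, and Theorem 1 gives the second. ∎

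## 6. CONCLUSION

We characterized the convex spectral losses for which soft-thresholding is exact in GGL learning, and the spectral Bregman kernels with which the PPA preserves the resulting sparsity. The first class is determined by the set of cycle lengths of the connectivity graph, and the second by the shortest cycle alone. Our proximal results concern exact steps. It remains to quantify the effect of inexact inner solves, and to find the smallest safety margin that makes thresholding valid for a loss that fails the criterion.
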